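# Target Hitting With Logarithmically Many Reviews: The Undiscounted Case With Finitely Many Reward Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—A policy that maximizes the probability of reaching a target within $n$ stages generally consults the accumulated reward at every stage. We determine how many such reviews are needed as $n$ grows. The setting is an undiscounted Markov decision process whose states are observed and whose random rewards follow, up to translation, $m$ known but arbitrary laws. Every policy can be replaced by one that makes $O(m^4\varepsilon^{-3}\log n)$ reviews on average and keeps a fraction $1-\varepsilon$ of the hitting probability, for the same target and deadline. For a fund with $m$ options and independent, identically distributed yearly returns, the same bound holds for the number of reallocations. For fixed $m$ and small fixed $\varepsilon$, the order $\log n$ of the number of reviews is optimal in the worst case. If the review calendar is fixed in advance, the worst-case order for an additive loss $\varepsilon$ is $\log n\log\log n$. With discounting, or with unrestricted mixing of two funds, order $n$ reviews can be necessary.**

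***Index Terms*—Coupling, limited observation, Markov decision processes, probability criterion, retirement fund, target hitting time.**

## I. Introduction

We ask how closely an investor must watch a retirement account in order to reach a given capital by a given date. Boda, Filar, Lin, and Spanjers [1] formulated the underlying control problem for a nonprofessional investor with few options and few chances to move money between them. Their optimal policy, however, uses the current balance at every stage. They also give conditions under which a target-independent policy (TI-policy) is optimal, and their numerical example shows that never reallocating can be costly. The present paper concerns the range between continual feedback and none.

The problem belongs to the theory of Markov decision processes (MDPs) with probability criteria [1]–[3], in which the remaining target is made part of the state. Limited feedback has been studied in several neighboring areas. The closest work is on block-adaptive policies, introduced in [4] and applied to a target probability in [5]. There a constant number of blocks suffices, but the rewards are nonnegative and the target $x$ is lowered to $(1-\varepsilon)x$. Such a relaxation can exceed all the randomness in the problem. Multistage tests [6], multistage boundary crossing [7], and detection with few observations [8] are understood for particular distributions and losses. Piecewise constant controls are nearly optimal for diffusions with sufficiently regular data [9], and batched bandit policies [10] preserve the order of the expected regret. We know of no earlier bound that keeps both the target and the deadline exact and is uniform over the reward laws.

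To be specific, consider an undiscounted MDP with observed states and $m$ laws of reward noise. No moment, boundedness, or smoothness condition is imposed on these laws. We prove that an expected $O(m^4\varepsilon^{-3}\log n)$ reviews suffice to imitate any policy (Theorem 1). The imitation has the same distribution of states and actions. In a suitable coupling, it earns at least as much with probability $1-\varepsilon$, even at a stopping time. For fixed $m$ and $\varepsilon$, a calendar chosen in advance gives an additive guarantee at the price of a factor $\log\log n$ (Theorem 2).

The idea is to run the given policy on a fictitious account, which receives the real rewards after a growing delay. Creating the delay introduces a discrepancy between the accounts that must be repaid. Repayment can take very long, it is needed on each of $\log n$ time scales, and the policy may stop while it is in progress. We deal with all three difficulties by scheduling many possible repayments on a few servers and carrying out only a hidden random selection of them.

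Three ingredients have precedents. Feeding a policy from queues of stored rewards is taken from [11]. Letting two random walks move independently until their difference is suitable, and together afterwards, is Ornstein's coupling [12]. The fact that additional servers improve the moments of queueing delay appears in [13].

Section II proves the upper bounds, and Section III applies them to reallocations in a retirement fund. Section IV shows that both orders in $n$ are optimal in the worst case and that the two structural assumptions cannot be dropped.

## II. Model and Main Results

### A. Model Description

The state space $S$ is countable, the action sets $A(i)$ are finite, and the initial state is fixed. Under action $a$ the system moves from $i$ to $i'$ with probability $p^a_{ii'}$. Each transition $e=(i,a,i')$ carries a known number $g(e)$ and a *label* $\ell(e)\in\{0,1,\ldots,m\}$. The reward at stage $t$ is

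$$r_t=g(e_t)+\xi_t .$$

Given the past and $e_t$, the noise $\xi_t$ has law $\mu_{\ell(e_t)}$. Here $\mu_0$ is the point mass at zero, and $\mu_1,\ldots,\mu_m$ are arbitrary known laws on the real line. Every undiscounted model of [1] with finitely many states and actions has this form, with $m\le |S|^2|A|$.

As in [1], put

$$W_t=\sum_{u=1}^t r_u,\qquad \tau(x)=\inf\{t\ge1: W_t\ge x\},\qquad L_n^\pi(x)=P_\pi(\tau(x)\le n).$$

An ordinary policy observes all states and rewards and may use private randomization. Let $L_n^*(x)$ be the supremum of $L_n^\pi(x)$ over these policies. Throughout, $n\ge3$, $m\ge1$, $0<\varepsilon<1$, and $C$ denotes an absolute constant that may change between occurrences.

*Definition 1:* A *review policy* observes the states but not the rewards. After each transition it may make a *review*, which reveals the balance $W_t$. The number of reviews in $n$ stages is denoted by $R$.

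For a fixed initial target, the policies with $R=0$ are the randomized TI-policies of [1].

*Definition 2:* A review policy *follows the calendar* $\mathcal C\subset\{1,\ldots,n\}$ if it reviews only when some label $\ell\ge1$ has just occurred for the $t$th time, with $t\in\mathcal C$.

Such a policy has $R\le m|\mathcal C|$. It will be convenient to construct policies with *itemized* reviews, which reveal all past rewards. This makes no difference.

*Lemma 1:* Suppose that a policy with itemized reviews chooses a stopping time $T\le n$ and makes no review after $T$. Then some review policy produces the same joint law of the states, actions, review dates, internally computed quantities, $T$, and $W_T$.

*Proof:* The transitions between two reviews, and the date of the second review, do not depend on the noise terms incurred in between. Given the information available just before the second review, these terms are therefore independent, with the laws indicated by their labels. The balance reveals their sum. Draw substitutes from their conditional law given this sum, and pass the substitutes to the original policy. They have the same conditional law as the true terms and leave the balance unchanged. The claim follows by induction over the reviews. □

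### B. Borrowing and Repayment

In this subsection and the next, fix one law $\mu$ and a number $\eta$ such that $1/\eta\ge3$ is an integer. Let $Z_d$ be a sum of $d$ independent variables with law $\mu$, and define

$$q(d)=\max\{y:P(Z_d<y)\le\eta\}.$$

In particular, $q(0)=0$. Set $d_{-1}=0$ and $d_j=2^j$ for $j\ge0$.

*Definition 3:* A *job of level* $j\ge0$ reads independent pairs $(U,V)$ with law $\mu\otimes\mu$. Its *borrowing part* consists of the first $d_j-d_{j-1}$ pairs. Let $B$ be the sum of their $V$-components. Its *repayment part* is the shortest, possibly empty, run of further pairs for which

$$\sum (U-V)\ \ge\ B-q(d_j)+q(d_{j-1}). \tag{1}$$

The total number of pairs read is denoted by $Y_j$.

The mean of $Y_j$ may be infinite. Its truncated mean, however, has a bound that does not involve $\mu$.

*Lemma 2:* For all $t>0$,

$$E\min(Y_j,t)\le171\sqrt{2^jt/\eta}. \tag{2}$$

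In particular, $Y_j$ is almost surely finite.

*Proof:* Put $s=d_j-d_{j-1}$. Let $M$ be a median of $Z_s$, and let $q'=\max\{y:P(Z_s<y)\le\eta/2\}$. Then $q'\le q(s)\le M$ and $P(Z_s\le q')\ge\eta/2$. A union bound gives $q(2s)\ge2q'$. Hence $q(d_j)-q(d_{j-1})\ge2q'-M$ for $j\ge1$. The same holds for $j=0$, because $q(1)\ge q'$. The right side of (1) is thus at most $3b$, where

$$b=\max(B-M,\ M-q')\ge0 .$$

Condition on $B$. Let $\Delta$ be a sum of $s$ terms $U-V$, that is, the difference of two independent copies of $Z_s$. Write $\bar F(y)=P(Z_s\ge y)$. Comparing one of the copies with $M$, we obtain

$$P(\Delta\ge b\mid B)\ge p:=\min(\bar F(B)/2,\ \eta/4).$$

Since $P(\bar F(B)\le u)\le u$ for all $u\ge0$,

$$Ep^{-1/2}\le2\sqrt2+2\eta^{-1/2}\le4\eta^{-1/2}. \tag{3}$$

If $b=0$, the repayment part is empty, so suppose that $b>0$. Group the further pairs into batches of length $h=s\lceil1/p\rceil\le2s/p$. Lévy's inequality for independent symmetric variables [14, Prop. 2.3] states that

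$$P(\max_i|\Delta_i|\ge b)\le2P\Big(\Big|\sum_i\Delta_i\Big|\ge b\Big).$$

Consequently, the sum of $U-V$ over a batch is at least $b$ with probability at least $(1-e^{-2})/4>1/5$.

The batch sums generate a symmetric random walk $(H_u)$. Let $\lambda=\min\{u\ge1:H_u\ge0\}$. Sparre Andersen's identity [15, Sec. XII.7] reads

$$\sum_{u\ge0}P(\lambda>u)w^u=\exp\Big(\sum_{u\ge1}\frac{w^u}{u}P(H_u<0)\Big).$$

As $P(H_u<0)\le1/2$, comparison of coefficients with $(1-w)^{-1/2}$ gives $P(\lambda>u)\le\binom{2u}{u}4^{-u}\le(u+1)^{-1/2}$. Therefore $E[\min(h\lambda,t)\mid B]\le2\sqrt{ht}$.

Cut the walk at $\lambda$, and continue cutting in the same way. The pieces are independent and identically distributed (i.i.d.). Each has a nonnegative sum, which is at least $b$ with probability at least $1/5$. Repayment is complete by the end of the third piece with sum at least $b$, and the expected number of pieces up to that point is at most 15. By Wald's identity,

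$$E[\min(Y_j,t)\mid B]\le\min(s,t)+30\sqrt{2st/p}.$$

Now use (3), $\min(s,t)\le\sqrt{st}$, and $s\le2^j$. □

### C. Delay Algorithm

The following algorithm turns a real i.i.d. sequence $X_1,X_2,\ldots$ with law $\mu$ into a fictitious sequence $V_1,V_2,\ldots$. It has an integer parameter $k\ge3$. To *simulate* a variable means to draw it privately from $\mu$, independently of everything else.

Step 1) Put $J=k/\eta$. Form a list of $J$ jobs of level 0, followed by $J$ jobs of level 1, and so on. Independently at each level, *mark* one job uniformly at random.

Step 2) There are $k$ servers, and round $t=1,2,\ldots$ belongs to server $t \bmod k$. If this server has no unfinished job, it begins the next job on the list.

Step 3) Give the server's job a pair $(U_t,V_t)$, formed as follows.

- If the job is unmarked, $V_t$ is the first unused $X$, and $U_t$ is simulated.
- If the job is marked and borrowing, both components are simulated.
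- If the job is marked and repaying, $U_t$ is the first unused $X$, and $V_t$ is simulated.

Step 4) Return to Step 2 for the next round.

Let $D_t$ count the rounds up to $t$ in which a marked job borrows. The first $t$ rounds use exactly $X_1,\ldots,X_{t-D_t}$, so $D_t$ is the current *delay*. Define

$$\rho_j=\min\{t:D_t\ge2^j\},\qquad \mathcal F_t=\sigma\big((U_u,V_u):u\le t\big).$$

*Lemma 3:* i) The pairs $(U_t,V_t)$ are i.i.d. with law $\mu\otimes\mu$, and they are independent of the marks.

ii) For every $t\ge0$,

$$P\Big(\sum_{u\le t}X_u<\sum_{u\le t}V_u\ \Big|\ \mathcal F_t\Big)\le2\eta .$$

iii) There is an absolute constant $C_1$ such that, for all $j\ge0$ and $y\ge1$,

$$P(\rho_j>y\,C_1k\eta^{-3}2^j)\le y^{-k/2}.$$

*Proof:* i) The case that applies in Step 3 is determined by the marks and the earlier pairs. By induction, given the marks and $\mathcal F_t$, the unused $X$'s are i.i.d. with law $\mu$. In each of the three cases, the next pair therefore has conditional law $\mu\otimes\mu$.

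ii) The progress of the jobs is a function of the pairs alone. After round $t$, at most $k$ jobs have been begun but not finished. By i), the conditional probability given $\mathcal F_t$ that one of them is marked is at most $k/J=\eta$.

Suppose that none of them is marked. Jobs are begun in order, so the marked jobs begun so far are those of levels $0,\ldots,j$ for some $j\ge-1$. All of them are finished, and $D_t=d_j$. Unmarked jobs contribute equally to the real and fictitious sums. Adding (1) over the marked jobs yields

$$\sum_{u\le t-d_j}X_u-\sum_{u\le t}V_u\ \ge\ -q(d_j).$$

The remaining $d_j$ real terms are unused. Given the marks and $\mathcal F_t$, their sum is below $q(d_j)$ with probability at most $\eta$. This proves ii).

iii) The job that receives a pair is determined by the earlier pairs. We may thus regard each job as reading its own independent sequence, so the lengths of the jobs are independent.

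Let $\sigma_j$ be the round in which the last job of level $j$ begins, and let $u$ be a positive integer. If $\sigma_j>ku$, then the first $ku$ rounds all go to jobs of level at most $j$, and no job receives more than $u$ of them. Hence

$$\sum\min(Y,u)/u\ge k,$$

where the sum runs over the lengths $Y$ of all jobs of level at most $j$. The summands are independent and lie in $[0,1]$. By (2), their total mean satisfies

$$\nu\le171J\sum_{l=0}^j\sqrt{2^l/(\eta u)}\le600k\sqrt{2^j/(\eta^3u)}.$$

With $C_0=(600e)^2$, Chernoff's bound gives

$$P(\sigma_j>ku)\le(e\nu/k)^k\le\big(C_0\,2^j/(\eta^3u)\big)^{k/2}.$$

All borrowing parts of levels up to $j$ are complete by round $\sigma_j+k2^j$, so $\rho_j\le\sigma_j+k2^j$. Take $u=\lceil yC_02^j\eta^{-3}\rceil$ and $C_1=C_0+2$. □

Define the *shortage rounds* by $t_0=0$ and

$$t_{l+1}=\min\{t:t-D_t>t_l\}.$$

If $X_1,\ldots,X_{t_l}$ are revealed in round $t_l$, the algorithm needs no further real data before round $t_{l+1}$.

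*Lemma 4:* For $k=3$, the expected number of shortage rounds in $\{1,\ldots,n\}$ is at most $C\eta^{-3}\log n$.

*Proof:* We have $t_{l+1}-t_l>D_{t_{l+1}}$. Each shortage round in $[\rho_j,\rho_{j+1})$ is therefore preceded by a gap longer than $2^j$, and there are at most $\rho_{j+1}/2^j$ such rounds. Fewer than $\rho_0$ occur before $\rho_0$. Since $\rho_j\ge2^j$, only the indices $j\le\log_2n$ matter. Integrating Lemma 3 iii) gives $E\rho_j\le9C_1\eta^{-3}2^j$. The expected number is thus at most $9C_1\eta^{-3}(3+2\log_2n)$. □

### D. Policies With Few Reviews

*Theorem 1:* In the model of Section II-A, let $\pi$ be any ordinary policy, and let $T\le n$ be a stopping time of its history. There is a review policy $\pi'$ with

$$ER\le Cm^4\varepsilon^{-3}\log n \tag{4}$$

that generates, alongside the real process, a fictitious history up to time $T$ with the following properties.

i) The fictitious history has law $P_\pi$, and its states and actions are the real ones.

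ii) If $\widetilde W_T$ is its total reward, then

$$P\big(W_T\ge\widetilde W_T\ \big|\ \text{fictitious history up to }T\big)\ge1-\varepsilon. \tag{5}$$

*Proof:* By Lemma 1 we may use itemized reviews. Realize the process so that the $t$th noise term with label $\ell$ is $X^\ell_t$, where $X^1,\ldots,X^m$ are independent i.i.d. sequences. Let an independent random element $\omega$ drive the transitions and the randomization of $\pi$.

For each label $\ell\ge1$, run an independent copy of the delay algorithm with $k=3$ and $\eta=1/\lceil3m/\varepsilon\rceil$. The policy $\pi'$ takes the actions recommended by $\pi$ and shows it the real states. When a transition $e$ is the $t$th one with label $\ell\ge1$, it reports the reward $g(e)+V^\ell_t$ to $\pi$. If $t$ is a shortage round of copy $\ell$, it first makes a review. Transitions with label 0 are reported as $g(e)$. After the fictitious history reaches $T$, the policy acts arbitrarily and makes no reviews. Lemma 4, summed over the labels, gives (4).

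By Lemma 3 i), the sequences $V^1,\ldots,V^m$ have the same joint law as $X^1,\ldots,X^m$ and are independent of $\omega$. This proves i).

Let $N_\ell$ be the number of occurrences of label $\ell$ up to $T$. Then

$$W_T-\widetilde W_T=\sum_{\ell=1}^m\ \sum_{u\le N_\ell}(X^\ell_u-V^\ell_u). \tag{6}$$

Fix integers $n_1,\ldots,n_m$. The event that $N_\ell=n_\ell$ for all $\ell$, and the stopped fictitious history on that event, are determined by $\omega$ and $\mathcal F^1_{n_1},\ldots,\mathcal F^m_{n_m}$. The copies are independent of each other and of $\omega$. Given this information, Lemma 3 ii) therefore shows that each inner sum in (6) is negative with probability at most $2\eta$. Since $2m\eta\le\varepsilon$, (5) follows. □

*Corollary 1:* For every ordinary policy $\pi$ and target $x$, some review policy $\pi'$ satisfies (4) and

$$L^{\pi'}_t(x)\ge(1-\varepsilon)L^\pi_t(x),\qquad t=1,\ldots,n.$$

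In particular, some review policy satisfies (4) and $L_n^{\pi'}(x)\ge(1-\varepsilon)L_n^*(x)$.

*Proof:* Apply Theorem 1 with $T=\min(\tau(x),n)$, evaluated on the fictitious history. For the last assertion, use $\varepsilon/2$ and a policy that attains at least $(1-\varepsilon/2)L_n^*(x)$. □

*Remark:* i) The error is relative, so the corollary remains informative for targets that are reached only rarely.

ii) More generally, (5) gives $Ef(T,i_{T+1},W_T)\ge(1-\varepsilon)E_\pi f(T,i_{T+1},W_T)$. Here $i_{T+1}$ is the state reached at the stopping time, and $f$ is any nonnegative function that is nondecreasing in its last argument.

iii) By Markov's inequality, the number of reviews can be capped at $Cm^4\varepsilon^{-4}\log n$, at a further additive loss of $\varepsilon$ in the hitting probability.

With more servers, the delay grows regularly enough for the reviews to be scheduled in advance.

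*Theorem 2:* There is a calendar $\mathcal C$, depending only on $n$, $m$, and $\varepsilon$, with

$$|\mathcal C|\le Cm^3\varepsilon^{-3}\log n\,\log\frac{m\log n}{\varepsilon}$$

and the following property. For every model of Section II-A, ordinary policy $\pi$, and target $x$, some policy $\pi'$ follows $\mathcal C$ and satisfies $L_t^{\pi'}(x)\ge L_t^\pi(x)-\varepsilon$ for all $t\le n$.

*Proof:* Use the construction of Theorem 1, with $T=\min(\tau(x),n)$ and the same $\eta$, but now take

$$k=\Big\lceil\log_2\frac{1+\log_2n}{\eta}\Big\rceil,\qquad \Lambda=4C_1k\eta^{-3}.$$

Let $\mathcal C$ consist of the terms not exceeding $n$ of the sequence

$$c_1=1,\qquad c_{l+1}=c_l+\max\big(1,\lfloor c_l/(2\Lambda)\rfloor\big).$$

There are at most $C\Lambda\log n$ of them.

Apply Lemma 3 iii) with $y=4$. Except with probability $\eta$, a given copy has $\rho_j\le\Lambda2^j$ for all $j\le\log_2n$. In that case $D_t>t/(2\Lambda)$ whenever $\Lambda\le t\le n$. If $t\le n$ and $c_l<t<c_{l+1}$, then $c_l\ge4\Lambda$ and

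$$t-c_l<c_l/(2\Lambda)<D_t .$$

Round $t$ thus uses only data revealed by round $c_l$.

Should a copy ever need an unrevealed term, the policy abandons the imitation. This happens with probability at most $m\eta$. The proof of (5) is valid for every $k$, so the total loss is at most $3m\eta\le\varepsilon$. □

## III. Application

For a member of a retirement fund, changing the allocation may be more burdensome than reading the balance. In the investment model of [1], without the rounding of wealth used there for computation, both can be made rare.

### A. The Model

Assumptions:

- A single sum $s_0$ is invested at the outset.
- The fund offers $m$ options. An option may be a fixed mixture of assets that the fund maintains, as in the six-action example of [1].
- The vectors of yearly gross returns are i.i.d. and have positive entries.

Let $\mu_\ell$ be the law of the logarithm of the gross return of option $\ell$. We obtain a model with one state, in which $W_t$ is the logarithmic growth of the capital. A desired capital $s$ corresponds to the target $x=\log(s/s_0)$.

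A *holding policy* divides time into *spells*. At the start of a spell it sees the balance and chooses an option and a duration. It neither observes nor changes anything until the spell ends. The superstationary policies of [1] have one spell.

### B. Few Reallocations

*Theorem 3:* Under these assumptions, for every ordinary policy $\pi$ and target $x$ there is a holding policy $\pi'$ with at most $Cm^4\varepsilon^{-3}\log n$ spells on average, such that

$$L^{\pi'}_t(x)\ge(1-\varepsilon)L^\pi_t(x),\qquad t=1,\ldots,n.$$

*Proof:* By Lemma 1 we may again use itemized reviews. There are no states to observe, so the fictitious history of Theorem 1 can be computed ahead of real time. When copy $\ell$ reaches its shortage round $t_l$, pause the computation. Hold option $\ell$ for $t_l-t_{l-1}$ years, make a review, and resume. The real number of years in an option never exceeds its fictitious count.

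Eventually the fictitious history reaches $T=\min(\tau(x),n)$, with counts $N_1,\ldots,N_m$. Use at most $m$ further spells to bring the real counts up to these values. Exactly $T$ real years have then passed, and (6) holds, because the balance does not depend on the order of the returns. Hence (5) holds as well. One last spell fills any remaining time, and Lemma 4 bounds the number of the other spells. □

*Remark:* The argument applies to any stopping time $T\le n$. For $m=1$, it replaces a stopping rule for an arbitrary random walk by a rule that samples in $O(\varepsilon^{-3}\log n)$ groups on average. In the coupling, the sample sizes are equal, and the new final sum is at least the old one with probability at least $1-\varepsilon$.

## IV. Lower Bounds and Interpretations

The examples in this section depend on $n$. They show what is possible for bounds that, like those above, are uniform over the model. Call the periods into which the reviews divide the horizon *stretches*.

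*Lemma 5:* Consider a process with one state, in which the reward at stage $t$ is determined by the action and a term $\zeta_tw_t$. Suppose that, given the past and the action, $w_t\ge0$ has a law depending only on the action. Suppose also that $\zeta_t$ is an independent sign, equal to $+1$ with probability $\theta$. Under any review policy, the probability that $\sum\zeta_tw_t>0$ over some stretch is at most $2\theta(1+ER)$.

*Proof:* Condition on the private randomization and on the past at the start of a stretch. The length of the stretch and its actions are then fixed. A positive sum requires the positive signs to carry more than half of $\sum w_t$. Given the $w_t$, this has probability at most $2\theta$, by Markov's inequality. There are at most $1+R$ stretches. □

*Theorem 4:* Let $m\le n$, and suppose that $\kappa=m\sum_{u=1}^{\lfloor n/m\rfloor}1/u$ is at least 3. There are a target $x$ and a fund with $m$ risky options and one riskless option, all with positive, finitely supported rewards, such that $L_n^*(x)\ge0.9$, while every review policy satisfies

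$$L_n^\pi(x)\le6(1+ER)/\kappa .$$

In particular, a hitting probability of $1/2$ requires $ER\ge\frac1{12}m\log(n/m)-1$.

*Proof:* Put $\theta=3/\kappa$, $Q=100n^2$, $c=n^{mQ+1}$, and $x=nc+1$. The riskless option pays $c$. Option $\ell$ pays $c+\zeta n^G$, where $G$ is uniform on $\{(\ell-1)Q+1,\ldots,\ell Q\}$ and $\zeta$ is an independent sign as in Lemma 5. The target cannot be reached before stage $n$. It is reached at stage $n$ exactly when the total of the terms $\zeta n^G$ is positive. Lemma 5 gives the upper bound.

With full information, use options $1,\ldots,m$ in turn for $\lfloor n/m\rfloor$ stages each. Move permanently to the riskless option as soon as the total is positive. This happens, at the latest, when a positive sign accompanies a strict record of $G$, because $n^G>(n-1)n^{G-1}$.

If ties are broken at random, the $u$th draw from an option is a record with probability $1/u$, and these events are independent [16]. A tie occurs with probability at most $\binom n2/Q<0.005$. The failure probability is thus at most $e^{-\theta\kappa}+0.005<0.1$. Finally, $\kappa\ge m\log(n/m)$. □

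The additional factor in Theorem 2 is also necessary, even for Gaussian noise.

*Theorem 5:* There is an absolute constant $c_*>0$ such that, for all large $n$, some model with $m=1$ and standard normal noise has $L_n^*(x)\ge c_*$ for a suitable target $x$. In these models, policies that follow calendars of size $o(\log n\log\log n)$ have hitting probability tending to zero.

The proof is given in the Appendix. Theorem 1 applies to the same models, so choosing the review dates adaptively saves an unbounded factor.

We turn to the two structural assumptions.

*Theorem 6:* For every $n\ge3$, the following hold.

i) If two funds may be mixed in arbitrary proportions, there is an example with $L_n^*(x)\ge0.9$ in which every review policy has $L_n^\pi(x)\le6(1+ER)/n$.

ii) If rewards are discounted, so that $W_t=\sum_{u\le t}\beta^{u-1}r_u$ with $\beta=1/2$, there is an example with two states and $m=2$ in which $L_n^*(x)\ge3/4-1/(2n)$ and every review policy has $L_n^\pi(x)\le1/2+(1+2ER)/n$.

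*Proof:* i) Let $\theta=3/n$ and $\Gamma=2^n$. The gross returns of the funds are $\Gamma$ and $\Gamma(1+\zeta_t/2)$. A mixture therefore returns $\Gamma(1+\zeta_tw_t)$, with $w_t\in[0,1/2]$. The initial capital is 1 and the desired capital is $\Gamma^n(1+4^{-n}/2)$, which cannot be reached before stage $n$. Success requires $\prod(1+\zeta_tw_t)>1$, and hence $\sum\zeta_tw_t>0$. Lemma 5 gives the upper bound.

With full information, take $w_t=4^{t-n-1}$ up to the first positive sign, and $w_t=0$ afterwards. If that sign occurs at stage $t$, the product is at least

$$(1-w_t/3)(1+w_t)\ge1+w_t/2\ge1+4^{-n}/2 .$$

The success probability is therefore at least $1-e^{-3}$.

ii) Choose $\theta$ so that $(1-\theta)^n=1/2$. Then $\theta\le1/n$. The initial state has two actions. *Saving* keeps the state and pays 1, except for a shortfall of probability $\theta$, when it pays 0. *Gambling* pays 4 or 0 with equal probabilities and leads to an absorbing state without rewards. Let $x=2-2^{1-n}$.

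Saving alone reaches $x$ exactly when there is no shortfall in $n$ stages. A winning gamble at stage $t\le n$ gives the balance $2+2^{2-t}$ minus the discounted shortfalls. It therefore reaches $x$ exactly when no shortfall occurred before stage $t-1$. Gambling immediately after the first shortfall succeeds with probability at least $1/2+(1/2-\theta)/2$.

For the upper bound, condition on the private randomization, and follow the policy along the history without shortfalls. Suppose that it saves for $u\le n$ stages and reviews after $v$ of them. This history has probability at least $1/2$, so $v\le2ER$. Success without a shortfall has probability at most $1/2$, whether or not the policy gambles. Success after a shortfall requires an immediate gamble. The first shortfall must then fall on stage $u$ or on one of the $v$ reviewed stages, which has probability at most $(v+1)\theta$. □

Table I collects the conclusions. By Theorem 3 and Theorem 6 i), the two restrictions on the investor described in [1] are connected. A fixed finite menu guarantees that logarithmically many reallocations are nearly optimal, whereas free mixing does not.

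TABLE I
WORST-CASE NUMBER OF REVIEWS FOR A SUFFICIENTLY SMALL FIXED ADDITIVE LOSS

| Setting | Order in $n$ | Theorems |
|---|---|---|
| Undiscounted, fixed $m$, adaptive dates | $\log n$ | 1, 4 |
| Undiscounted, fixed $m$, fixed calendar | $\log n\log\log n$ | 2, 5 |
| Two funds, arbitrary proportions | $n$ | 6 i) |
| Discount factor $1/2$ | $n$ | 6 ii) |

## V. Conclusion

In an undiscounted MDP with observed states and finitely many noise laws, logarithmically many reviews capture almost all the benefit of knowing the balance. No regularity of the laws is needed, and neither the target nor the deadline has to be moved.

The bounds are sharp in $n$ only. Our constants are far too large to give advice over a twenty-year horizon. The dependence on the number of laws lies between linear and quartic, up to logarithms, and the best dependence on $\varepsilon$ is open. For a general MDP we have bounded the number of reviews, while the bound on reallocations uses i.i.d. returns. Reallocations in markets with changing regimes, and accounts that receive salary contributions, remain to be studied.

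## Appendix

Here we prove Theorem 5. The example uses a square-root boundary at the scale of the Darling–Erdős theorem [17]. The estimates needed are derived directly.

Put $K=\log n$, and let $z\ge1$ solve $Kze^{-z^2/2}=1$, so that $z^2\sim2\log\log n$. The states are $0,\ldots,n-1$, together with an absorbing state without rewards. The process starts at 0. In state $t<n-1$, *working* pays a standard normal reward and leads to $t+1$. In state $t\ge1$, *retiring* pays $n-z\sqrt t$ and leads to the absorbing state. The target is $x=n$.

Let $Z_t$ be the sum of the first $t$ normal rewards. Retiring in state $t$ reaches the target exactly when $Z_t\ge z\sqrt t$. By Kolmogorov's inequality, the target is reached before retirement with probability at most $1/n$. Write $\bar\Phi$ for the standard normal tail.

*Full information.* Set $u_1=\lceil z^4\rceil$, $u_{i+1}=\lceil e^{1/z^2}u_i\rceil$, and $I=\lfloor Kz^2/2\rfloor$. For large $n$, successive ratios are at most $e^{3/(2z^2)}$, so $u_I\le2z^4n^{3/4}<n$. Let $N$ count the events $E_i=\{Z_{u_i}\ge z\sqrt{u_i}\}$, $i\le I$, that occur. Then

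$$EN=I\bar\Phi(z)\to1/(2\sqrt{2\pi}).$$

For standard jointly normal variables $X,X'$ with correlation $\varrho\in[0,1)$, symmetry and conditioning on $X$ give

$$P(X\ge z,\,X'\ge z)\le2P(X'\ge X\ge z)\le2\bar\Phi(z)\,\bar\Phi\Big(z\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Big).$$

For $E_i$ and $E_j$ with $|i-j|=d\ge1$, we have $\varrho\le e^{-d/(2z^2)}$, so $(1-\varrho)/(1+\varrho)\ge\tanh(d/(4z^2))$. For large $n$, the last factor in the display is therefore at most

- $e^{-d/10}$, if $d\le z^2$;
- $e^{-z^2/10}$, if $z^2<d\le z^4$;
- $\bar\Phi(z-ze^{-z^2/2})\le2\bar\Phi(z)$, if $d>z^4$.

The sum of these bounds over $d\le I$ is bounded by an absolute constant. Thus $EN^2\le C\,EN$. Retiring at the first $u_i$ for which $E_i$ occurs succeeds with probability at least $(EN)^2/EN^2\ge c_*$.

*Fixed calendar.* Adding the date 1 can only help, and the date $n$ is never used. Write the resulting calendar as $1=c_1<\cdots<c_h<n$, and put $c_{h+1}=n$. The decision to retire in a state $t\in[c_l,c_{l+1})$ is determined by the rewards up to $c_l$ and the private randomization. The probability of retiring successfully in this interval is hence at most

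$$E\max_{c_l\le t<c_{l+1}}P\big(Z_t\ge z\sqrt t\mid Z_{c_l}\big)\le P\Big(\max_{0\le\phi\le\phi_l}(X\cos\phi+X'\sin\phi)\ge z\Big).$$

Here $X,X'$ are independent standard normal variables, and $\phi_l=\arccos\sqrt{c_l/c_{l+1}}$.

On each circle of radius at least $z$, taking the maximum adds an arc of angle at most $\phi_l$ to the set $\{X\ge z\}$. The last probability is therefore at most $\bar\Phi(z)+\phi_le^{-z^2/2}/(2\pi)$. Since $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$, we have $\phi_l^2\le\log(c_{l+1}/c_l)$, and so $\sum_l\phi_l\le\sqrt{hK}$. With $\gamma=h/(Kz^2)$, it follows that

$$L_n^\pi(x)\le e^{-z^2/2}\big(h/z+\sqrt{hK}\big)+1/n=\gamma+\sqrt\gamma+1/n .$$

This tends to zero if $h=o(\log n\log\log n)$. □
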